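# Locally Optimal Slopey Quantizers with Any Number of Levels for Witsenhausen's Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Witsenhausen's problem, with control weight $k^2$ and state variance $\sigma^2$, as a leader-follower game. Ajorlou and Jadbabaie found local minima shaped like slopey quantizers when $k^2\sigma^2$ is about one and $\sigma$ is large. Their number of levels is restricted, and their cost guarantee is an asymptotic factor of 27.8. We assume only that $\sigma\ge\sigma_0>1/2$ and that $k^2\sigma$ is below a constant depending on $\sigma_0$. For every $N\ge1$ we then obtain an equilibrium that is a slopey quantizer with exactly $N$ levels, and a local minimum in the uniform and sub-Gaussian norms. For fixed parameters, the costs of these local minima decrease strictly to the exact optimal cost, with a gap that decays at least exponentially in $N^2$. The condition on $k^2\sigma$ is necessary up to a constant: if $k^2\sigma>3\sqrt3/8$, no equilibrium has tail slope at most $1/2$.

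## I. Introduction

Witsenhausen [1] showed that a two-stage linear-quadratic-Gaussian team problem can have a nonlinear solution. Quantization can beat linear control by an unbounded factor [3], and together with linear control it comes within a constant factor of the optimum [4]. Numerical searches, such as [6], return staircases with slightly tilted steps, known as *slopey quantizers* [11]. Wu and Verdú [5] recast the problem in terms of optimal transport and proved that an optimal strategy is strictly increasing. Strategies with finitely many values approach the optimal cost [5], [7], but this does not produce equilibria or local minima.

The closest earlier result is due to Ajorlou and Jadbabaie [2]. Write $r=k^2/(1+k^2)$. For $\frac12\le r\sigma^2\le1$ and $\sigma\ge300$, they construct slopey quantizers that are equilibria of a leader-follower game and local minima in the uniform norm. The number of levels is odd, at least 51, and $O(\sigma/\sqrt{\ln\sigma})$. When $r\sigma^2=1$ and $\sigma\to\infty$, the best of them is within a factor 27.8 of the optimum.

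More recent work concerns the global optimum. Lu and Li [8] determine exactly when it is linear. For $k=1/5$ and $\sigma=5$, Quartz, Shevchenko, De Sterck and Liu [9] certify its cost to within 0.01% and establish its sloping steps near the origin. Etesami and Touri [10] rule out closed forms for a nonlinear optimum. They also describe manuscripts of Zhang and of Ganz, according to which the optimum has infinitely many jumps in wide parameter ranges. We know of no result that gives local minima with a prescribed number of steps beyond the range of [2].

In this paper we assume that $\sigma\ge\sigma_0>1/2$ and that $k^2\sigma$ is small. This allows $k^2$ of order $1/\sigma$, whereas [2] has $k^2$ of order $1/\sigma^2$. We show that every number of levels occurs, so a single instance of the problem has infinitely many local minima. Their costs converge to the optimal cost of that instance, so the factor 27.8 is replaced by any factor above one, with no limit in $\sigma$. We also show that they remain locally optimal when the jumps are allowed to move, which the uniform norm does not permit.

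The proof in [2] follows the best response map near an optimal mean-square quantizer. We use no reference quantizer. Instead we minimize the cost over all strategies whose action law is a mixture of $N$ narrow components, and show that this constraint does not bind. The main step merges nearby components into a single action. Merging costs little in transport, while the follower gains a relative Fisher information. At a minimizer this gain must be small, which forces the actions into well-separated clusters.

The main difficulty is uniformity in $N$, since neighboring levels can have vastly different probabilities and the outer segments can be arbitrarily long. We therefore apply the merging argument only at certain *records* of the strategy, selected as in Riesz's rising sun lemma [12]. The records control all other states.

Several tools are borrowed. The transport formulation is from [5]. The splitting of a cost difference into a transport term and a Fisher information appears for linear strategies in [8, Lemma 4], and the general gain from refitting the follower appears in [9, (2.4)]. Our tail deviation is the one that [8, §2.3] applies to linear strategies.

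## II. Model

We use the game of [2]. The leader observes $\theta\sim N(0,\sigma^2)$ and takes an action $a_L=f(\theta)$. The follower observes $s=a_L+Z$, where $Z\sim N(0,1)$ is independent of $\theta$, and takes an action $a_F=g(s)$. The payoffs are
$$u_L=-r(\theta-a_L)^2-(1-r)(a_F-a_L)^2,\qquad u_F=-(a_L-a_F)^2 .$$
Put $\kappa=k^2=r/(1-r)$. The leader's expected loss, divided by $1-r$, is Witsenhausen's cost
$$U(f,g)=\mathbb E\big[\kappa(\theta-f(\theta))^2+(f(\theta)-g(s))^2\big].\tag{1}$$
Its infimum over measurable pairs is $U^*$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. If $f(\theta)$ has law $Q$, the signal has density $p=Q*\phi$. The follower's best response is the nondecreasing function
$$g(y)=\mathbb E[f(\theta)\mid s=y]=y+(\ln p)'(y).\tag{2}$$
We write $U(f)$ for the cost under this response. Against $g$, an action $x$ in state $\theta$ costs the leader
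$$\kappa(\theta-x)^2+J(x),\qquad J(x)=\mathbb E\big(x-g(x+Z)\big)^2.\tag{3}$$
The pair $(f,g)$ is an *equilibrium* if (2) holds and $f(\theta)$ minimizes (3) for every $\theta$.

## III. Nonlinear Equilibria

Fix $\sigma_0>1/2$. Except in Proposition 1, we assume
$$\sigma\ge\sigma_0,\qquad \varepsilon:=k^2\sigma\le\varepsilon_0,\tag{4}$$
where $\varepsilon_0>0$ is sufficiently small. The number $\varepsilon_0$ and the positive constants $c,C$ depend only on $\sigma_0$, and never on the number of levels. The constants $c,C$ may change from line to line. Set
$$\beta=\varepsilon^{-1/4}\kappa,\qquad \eta=\varepsilon^{1/25},\qquad z=\tfrac1{10}\sqrt{\ln(1/\varepsilon)}.$$
Thus $\beta\sigma=\varepsilon^{3/4}$ and $\eta$ are small, and $z$ is large. The *anchor* $\tau$ of an interval is the point of its closure nearest to the origin.

We call $f$ an *$N$-level slopey quantizer* if it has the following three properties.

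**Property 1.** The function $f$ is strictly increasing. The line splits into $N$ intervals $B_1,\dots,B_N$, called segments, and $f$ jumps by at least $z/2$ at each of the $N-1$ breakpoints.

**Property 2.** Inside each bounded segment, $f$ is real analytic and $0<f'\le(1+\varepsilon^c)r$. On an unbounded segment with anchor $\tau$, the same holds where $|\theta-\tau|<(\sigma+|\tau|)/\varepsilon$, and $|f(\theta)-f(\tau)|\le3r|\theta-\tau|$ throughout. Here $f(\tau)$ means the limit from within the segment.

**Property 3.** Let $\Lambda=|\theta|/\sigma+\sqrt{\ln(1/\kappa)}$. If $\varepsilon\Lambda^4\le1$ and $\theta$ is not a breakpoint, then $|f'(\theta)/r-1|\le C\sqrt\varepsilon\,\Lambda^2$.

As in [2], only a growth bound is asserted far out in the two tails. In the regime of [2], Property 3 gives the slope $(1+o(1))r$ wherever $|\theta|=o(\sigma^{5/4})$.

We look for such strategies in a much larger set. Let
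$$\omega(u)=e^{u^2}\mathbf 1\{|u|>1\}.$$
A probability law $\nu$ is *narrow* with center $x_0$ if $\int\omega(x-x_0)\,d\nu(x)\le1$. In that case
$$\nu(|x-x_0|>t)\le e^{-t^2}\quad(t\ge1),\qquad \int(x-x_0)^2d\nu\le2.\tag{5}$$
In particular, the *core* $[x_0-1,x_0+1]$ has mass greater than $1/2$. Let $A_N$ be the set of measurable $f$ for which the law of $f(\theta)$ is a mixture of at most $N$ narrow laws. Put $U_N=\inf_{f\in A_N}U(f)$. The zero strategy shows that $U_N\le\kappa\sigma^2$.

**Lemma 1.** Let $B$ be an interval of positive length with anchor $\tau$.

i) For $t\ge0$, $\ \mathbb P(|\theta-\tau|>t\mid B)\le\exp(-t^2/2\sigma^2-|\tau|t/\sigma^2)$. Hence $\mathbb E[|\theta-\tau|\mid B]\le2\sigma$.

ii) If $|f(\theta)-a|\le2\eta+\beta|\theta-\tau|$ on $B$, then $\mathbb E[\omega(2(f(\theta)-a))\mid B]\le1/2$. In particular, the law of $f(\theta)$ given $B$ is narrow.

iii) The response (2) satisfies $(y-g(y))^2\le2\ln(1/\mathbb P(B))+\mathbb E[(y-f(\theta))^2\mid B]$. If $U(f)\le\kappa\sigma^2$, then $|y-g(y)|\le|y|+2\sigma$.

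*Proof.* See the appendix. ∎

**Lemma 2.** The infimum $U_N$ is attained, and every minimizer is nondecreasing up to a null set. Moreover, $U_N\to U^*$ as $N\to\infty$.

*Proof.* See the appendix. ∎

The set $A_N$ places no restriction on slopes, on the spacing of the centers, or on the weights of the components. Minimality supplies the required structure.

**Theorem 1.** For each $\sigma_0>1/2$ there is $\varepsilon_0>0$ such that the following holds under (4), for every integer $N\ge1$. Every minimizer $f_N$ of $U$ over $A_N$ is, after a change on a null set, an $N$-level slopey quantizer. With its response (2), it forms an equilibrium.

*Proof.* See the appendix. ∎

The smallness of $k^2\sigma$ is needed, up to the value of the constant.

**Proposition 1.** Let $k,\sigma>0$ be arbitrary. If $(f,g)$ is an equilibrium and $\lambda=\limsup_{\theta\to\infty}f(\theta)/\theta<1$, then
$$k^2\sigma(1-\lambda)\le\frac{3\sqrt3}{16}.$$

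*Proof.* See the appendix. ∎

A slopey quantizer with finitely many levels has $\lambda\le3r$. So if $r\le1/6$ and $k^2\sigma>3\sqrt3/8$, no such strategy is an equilibrium.

## IV. Local Minima and Performance Guarantees

At an equilibrium, neither player can improve alone. The next theorem allows both to deviate at once, and compares the cost with $U^*$.

**Theorem 2.** Assume (4). For $N\ge1$, let $f_N$ be as in Theorem 1, with segments $B_1,\dots,B_N$.

i) We have $U(f_N+v,\tilde g)\ge U(f_N)$ for every measurable $\tilde g$ and every measurable $v$ such that
$$\mathbb E\,\omega(2v(\theta))\le\tfrac12\min_j\mathbb P(B_j).\tag{6}$$

ii) The costs satisfy $U(f_1)>U(f_2)>\cdots$, and
$$0<U(f_N)-U^*\le C\,k^2\sigma^2\,(k^2\sigma)^{\,c(N-1)^2/\sigma^2}.\tag{7}$$

iii) No $f_N$ is a local minimum of $U$ in $L^q(N(0,\sigma^2))$ for any $1\le q<\infty$.

*Proof.* See the appendix. ∎

Condition (6) holds whenever $\sup|v|\le1/2$, so the radius of optimality in the uniform norm is independent of $N$, $k$ and $\sigma$. It also holds on a ball in the sub-Gaussian norm $\inf\{t:\mathbb Ee^{v^2/t^2}\le2\}$. Indeed, $\mathbb Ee^{v^2/t^2}\le2$ with $t<1/2$ gives $\mathbb E\,\omega(2v)\le2e^{1-1/(4t^2)}$. This ball contains all sufficiently small displacements of the breakpoints. By part iii), the norm cannot be weakened to an $L^q$ norm.

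By (7), for any fixed parameters satisfying (4) and any factor above one, all but finitely many of these local minima are within that factor of the optimum. When $r\sigma^2=1$, the bound of [4] gives $U^*\ge(1-o(1))\ln\sigma/(6\sigma^2)$; see [2, Lemma 4]. In that case, for each $A>0$ there is $C_A$ such that $U(f_N)/U^*\le1+\sigma^{-A}$ whenever $N\ge C_A\sigma$ and $\sigma$ is large.

The threshold $1/2$ for $\sigma$ cannot be lowered. For $\sigma\le1/2$, the optimum is linear with a slope $\alpha\in(0,1)$ solving $k^2(1-\alpha)=\alpha/(1+\alpha^2\sigma^2)^2$ [8, Theorem 1]. Then $\alpha\le2k^2$, so $U_1=U^*$ for small $k$.

In some respects [2] remains more precise. We have not computed $\varepsilon_0$, so we cover the regime of [2] for all large $\sigma$ without recovering its explicit threshold 300. We also do not show that $f_N$ is odd or close to an optimal mean-square quantizer, and our slope bounds are less tight.

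## V. Best Response Analysis

Fix $N$ and a nondecreasing minimizer $f$ over $A_N$. Take $f$ right-continuous on $[0,\infty)$ and left-continuous on $(-\infty,0)$. Let $Q,p,g,J$ be as in Section II. Write $Q=\sum_jw_j\nu_j$ with at most $N$ terms, where $w_j>0$ and $\nu_j$ is narrow with center $x_j$. The reflection $f(\theta)\mapsto-f(-\theta)$ preserves both $U$ and $A_N$, so we usually treat only $\theta\ge0$.

Replacing several components by one atom keeps the strategy in $A_N$. The first lemma bounds what the follower can gain from this.

**Lemma 3.** Let $\mu$ be the sum of a nonempty subfamily of the measures $w_j\nu_j$, and let $m$ be its mass. Let $a=f(\sigma t_0)$, and suppose that $0\le t_1\le t_0$ and $m\le K\bar\Phi(t_1)$. Put $\tilde p=(Q-\mu+m\delta_a)*\phi$. Then
$$\int\phi(y-a)\Big[\Big(\ln\frac{\tilde p}{p}\Big)'(y)\Big]^2dy\le C\varepsilon+2\varepsilon\Big(2+t_0-t_1+\sqrt{2\ln(1+K)}\Big)\frac1m\int|x-a|\,d\mu.\tag{8}$$

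*Proof.* See the appendix. ∎

Call $\theta_0\ge0$ a *record*, with value $f(\theta_0)$, if
$$f(\theta_0)-f(\theta)\ge\beta(\theta_0-\theta)\qquad\text{for all }\theta\in[0,\theta_0].$$
Records on the negative side are defined by reflection. The origin is a record on both sides, with values $f(0\pm)$. At a record, the term $t_0-t_1$ in (8) can be controlled, and the follower must decode the action accurately.

**Lemma 4.** Let $a$ be a record value, and let $\pi$ be the posterior law of $u=f(\theta)-a$ given $s=a$. Then $\int u^2d\pi\le\eta^2$, some center $x_j$ lies within distance 10 of $a$, and
$$|g(y)-a|\le\eta\qquad\text{for }|y-a|\le z.\tag{9}$$

*Proof.* See the appendix. ∎

It follows that the constraint defining $A_N$ has slack.

**Lemma 5.** The line splits into $n\le N$ intervals, on each of which the hypothesis of Lemma 1 ii) holds. Part i) of Theorem 2 holds with these intervals, and $(f,g)$ is an equilibrium. Both limits $f(\theta\pm)$ minimize (3) for every $\theta$, and
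$$|f(\theta)|\le2|\theta|+2\sigma.\tag{10}$$

*Proof.* See the appendix. ∎

We call these intervals segments, and now use the leader's optimality to describe them.

**Lemma 6.** We have $J''\ge2-\varepsilon^c$ within distance $z/2$ of every record value. The breakpoints between segments are the nonzero records, together with the origin if $f$ is discontinuous there. Each carries a jump of at least $z/2$. On a segment with anchor $\tau$,
$$|f(\theta)-f(\tau)|\le\beta|\theta-\tau|.\tag{11}$$

*Proof.* See the appendix. ∎

The next lemma shows that a very long step can be improved by adding a level. Fix $\gamma\in(0,1/4)$ with $(2-4\gamma)\sigma_0>1$.

**Lemma 7.** Suppose that $T\ge C(\sigma+\sqrt{\ln(1/\kappa)})$ and $f(2T)\le\gamma T$. Then replacing $f$ on $(T,\infty)$ by the constant $(2-2\gamma)T$ strictly lowers the cost. Consequently $n=N$ and $U_{N+1}<U_N$, and $|\theta-\tau|<(\sigma+|\tau|)/\varepsilon$ on every bounded segment.

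*Proof.* See the appendix. ∎

It remains to bound the slopes.

**Lemma 8.** The strategy $f$ has Property 2.

*Proof.* See the appendix. ∎

**Lemma 9.** The strategy $f$ has Property 3.

*Proof.* See the appendix. ∎

## VI. Conclusions

For $\sigma\ge\sigma_0>1/2$ and sufficiently small $k^2\sigma$, Witsenhausen's problem has a locally optimal slopey quantizer with each finite number of levels. These strategies are equilibria of the leader-follower game, and their costs decrease strictly to the optimal cost. For such parameters, local optimality in the uniform or sub-Gaussian norm therefore says nothing about the number of steps. Our argument does not determine the best value of $\varepsilon_0$, or whether $f_N$ is unique up to reflection.

## Appendix

*Proof of Lemma 1.* i) For $v\ge x\ge0$ and $t\ge0$, we have $\phi(v+t)\le\phi(v)e^{-t^2/2-xt}$. Integrating over $v\ge x$ proves the claim for $B=[\tau,\infty)$ with $\tau\ge0$. Cutting off the far end of this half-line makes $\theta-\tau$ stochastically smaller. Negative intervals follow by reflection. If $0\in B$, treat the two sides separately.

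ii) By i), $2|f-a|$ given $B$ is stochastically at most $4\eta+2\varepsilon^{3/4}W$, where $\mathbb P(W>t)=e^{-t^2/2}$. By dominated convergence, $\mathbb E\,\omega(4\eta+2\varepsilon^{3/4}W)\to0$ as $\varepsilon\to0$.

iii) This is a standard bound on the score of a Gaussian mixture; compare [13] and [10, Lemma 2.1]. Jensen's inequality gives
$$e^{(y-g(y))^2/2}\le\mathbb E\big[e^{(y-f)^2/2}\mid s=y\big]=\frac1{\sqrt{2\pi}\,p(y)},\qquad \sqrt{2\pi}\,p(y)\ge\mathbb P(B)\,e^{-\mathbb E[(y-f)^2\mid B]/2}.$$
If $U(f)\le\kappa\sigma^2$, then $\|f\|_2\le2\sigma$, and we take $B=\mathbb R$. ∎

In particular, $g$ always grows at most linearly. Hence $J$ is real analytic and grows at most quadratically.

*Proof of Lemma 2.* The estimation error depends only on the law of $f(\theta)$. Among maps with a given law, the nondecreasing one is the unique minimizer of $\mathbb E(\theta-f)^2$, up to null sets. So we may restrict to nondecreasing $f$.

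For existence we follow the compactness argument of [1]. Take a minimizing sequence $f^i$ with $U(f^i)\le\kappa\sigma^2$. It is bounded in $L^2$, hence locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to some $f$. The responses (2) converge pointwise by bounded convergence, so $U(f)\le U_N$ by Fatou's lemma.

Pass to a further subsequence along which the weights of the components converge. If a limiting weight is positive, the corresponding centers are bounded, by the $L^2$ bound, and the components are tight by (5). Their weak subsequential limits are narrow, because $\omega$ is lower semicontinuous. Thus $f\in A_N$.

Finally, let $f$ be any strategy of finite cost, with response $g$. Choose finitely valued $f^i\to f$ with $|f^i|\le|f|$. Each $f^i$ lies in some $A_N$, and $U(f^i,g)\to U(f)$ by dominated convergence. Since $U_N$ is nonincreasing, $U_N\to U^*$. ∎

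*Proof of Lemma 3.* We first derive a general comparison inequality. Let $F$ be the distribution function of $Q$, let $X$ be the convex hull of $f(\mathbb R)$, and put $h=\sigma\Phi^{-1}\circ F$. On $(f(-T),f(T))$ we have $|h|\le T$. Thus $H(x)=\int_{f(0)}^xh$ is continuous on $X$, and $|H(f(\theta))|\le|\theta||f(\theta)-f(0)|$ is integrable. Define
$$\Psi(x)=J(x)+\kappa x^2-2\kappa H(x)-\text{const},\qquad \int\Psi\,dQ=0.$$

Let $\tilde Q$ be a mixture of at most $N$ narrow laws, carried by $X$, with $\Psi\in L^1(\tilde Q)$. Let $\tilde f$ be the nondecreasing strategy with this law, and mark its associated objects with tildes. Expanding the squares and using Fubini's theorem gives
$$U(\tilde f,g)-U(f)=\int\Psi\,d\tilde Q+2\kappa\,\mathbb E\int_{f(\theta)}^{\tilde f(\theta)}(h(u)-\theta)\,du=\int\Psi\,d\tilde Q+2\varepsilon\,\mathcal T(\tilde Q),$$
where
$$\mathcal T(\tilde Q)=\int_X\int_{F(u)}^{\tilde F(u)}\big(\Phi^{-1}(v)-\Phi^{-1}(F(u))\big)\,dv\,du\in[0,\infty).$$
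Also $U(\tilde f,g)-U(\tilde f)=\int(\tilde g-g)^2\tilde p$, and $U(\tilde f)\ge U(f)$. By (2),
$$\int\big[(\ln(\tilde p/p))'\big]^2\tilde p\le\int\Psi\,d\tilde Q+2\varepsilon\,\mathcal T(\tilde Q).\tag{12}$$

*Step 1: first-order conditions.* Suppose that $Q_t=Q+t(\tilde Q-Q)$ is a mixture of at most $N$ narrow laws for all $t\in[0,1]$. The inner integral in $\mathcal T(Q_t)$ is convex in $t$, and vanishes with its derivative at $t=0$. So $\mathcal T(Q_t)=o(t)$ by dominated convergence, and (12) gives $\int\Psi\,d\tilde Q\ge0$.

Taking $\tilde Q=\nu_j$ gives $\int\Psi\,d\nu_j\ge0$ for all $j$. These integrals average to zero, so each is zero.

Next, obtain $\tilde Q$ from $\nu_j$ by moving the mass of an arbitrary Borel set to a point $x'\in X$ of the core. The result is narrow with the same center, so $\Psi\le\Psi(x')$ holds $\nu_j$-almost everywhere. The core has mass at least $1/2$, and therefore
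$$\operatorname*{ess\,sup}_{\nu_j}\Psi\le2\int\Psi_+\,d\nu_j=2\int\Psi_-\,d\nu_j.\tag{13}$$

*Step 2: the transport term.* Let $a\in X$, and let $\theta_0$ satisfy $F(a-)\le\Phi(\theta_0/\sigma)\le F(a)$. Put $t_0=|\theta_0|/\sigma$, let $\mu,m,t_1,K$ be as in the lemma, and set $\xi=t_0-t_1+\sqrt{2\ln(1+K)}$. We claim that $\tilde Q=Q-\mu+m\delta_a$ satisfies
$$\mathcal T(\tilde Q)\le(2+\xi)\int|x-a|\,d\mu.\tag{14}$$

By symmetry, assume $\theta_0\ge0$. A subinterval of $[0,t_0]$ with standard normal mass at most $m$ has length at most $\xi$. Otherwise, slide it to the right until it ends at $t_0$, which does not increase its mass. It then contains $[t_1-\ell,t_1]\subset[0,\infty)$ for some $\ell>\sqrt{2\ln(1+K)}$. By Lemma 1 i), its mass is at least $(e^{\ell^2/2}-1)\bar\Phi(t_1)>m$, a contradiction.

Let $I_u$ be the interval between $\alpha=\Phi^{-1}(F(u))$ and $\Phi^{-1}(\tilde F(u))$. The inner integral in $\mathcal T$ equals $|\tilde F(u)-F(u)|\,\mathbb E[|Z-\alpha|\mid Z\in I_u]$. By Lemma 1 i), the conditional mean is at most 2 plus the distance from $\alpha$ to the anchor of $I_u$.

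For $u>a$, we have $\tilde F(u)\ge F(u)\ge1/2$, so this distance is zero. For $u<a$, the point $\alpha\le t_0$ is the right endpoint of $I_u$, whose mass is at most $m$, so the distance is at most $\xi$. Since $\int|\tilde F-F|\,du=\int|x-a|\,d\mu$, this proves (14).

Now $\tilde p(y)\ge m\phi(y-a)$ and $\int\Psi\,d\tilde Q=m\Psi(a)$. So (12) and (14) prove (8) with $\Psi(a)$ in place of $C\varepsilon$.

*Step 3: the bound on $\Psi$.* Apply Step 2 with $\mu=w_j\nu_j$ and with $a$ the $v$-quantile of $\nu_j$. Choose the admissible $\theta_0$ nearest to zero. Since $F(a)\ge w_jv$ and $1-F(a-)\ge w_j(1-v)$, we may take $t_1=t_0$ and $K=1/\min(v,1-v)$. The left side of (8) is nonnegative, so
$$\Psi_-(a)\le2\varepsilon\big(2+\sqrt{2\ln(1+K)}\big)\big(|a-x_j|+2\big).$$
Integrating over $v\in(0,1)$, with Cauchy–Schwarz and (5), gives $\int\Psi_-\,d\nu_j\le C\varepsilon$. By (13), $\Psi\le C\varepsilon$ holds $Q$-almost everywhere. By continuity, $\Psi(f(\theta\pm))\le C\varepsilon$ for every $\theta$. This proves (8). ∎

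*Proof of Lemma 4.* Let $a=f(\theta_0)$ with $\theta_0=\sigma t_0\ge0$ a record. Write $u=x-a$, so that $\pi=S^{-1}e^{-u^2/2}Q$ with $S=\int e^{-u^2/2}dQ$. Let $d_j=|x_j-a|$. For $R\ge1$, put
$$\mu_R=\sum_{d_j\le10R}w_j\nu_j,\qquad \pi_R=S^{-1}e^{-u^2/2}\mu_R\le\pi.$$
If $d_j>10R$, then (5) gives $\nu_j(|u|\le R)\le e^{-0.81d_j^2}$, while the core gives $\int e^{-u^2/2}d\nu_j\ge\frac12e^{-0.605d_j^2}$. Hence
$$(\pi-\pi_R)(|u|\le R)\le2e^{-20R^2}.\tag{15}$$

Suppose that $\mu_R$ has mass $m>0$. We apply Lemma 3 with
$$t_1=\big(t_0-(10R+1)\varepsilon^{-3/4}\big)_+ .$$
If $t_1>0$, the record property gives $f(\theta)<a-10R-1$ for $\theta<\sigma t_1$. The cores of the selected components lie in $[a-10R-1,\infty)$, so $m\le2\bar\Phi(t_1)$. This inequality is trivial if $t_1=0$. Also $\int|u|\,d\mu_R\le(10R+2)m$. With $\ell(t)=\ln(\tilde p/p)(a+t)$, we obtain
$$\int\phi(t)\,\ell'(t)^2dt\le C\varepsilon^{1/4}R^2.$$
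Put $\zeta=2z+2$. Since $e^{(z+1)^2}=\varepsilon^{-0.01-o(1)}$ as $\varepsilon\to0$, Cauchy–Schwarz gives
$$|\ell(\pm\zeta)-\ell(0)|\le C\varepsilon^{1/8}R\sqrt\zeta\,e^{(z+1)^2}\le\Delta:=\varepsilon^{0.11}R.$$

We turn this into a moment bound. Let $\chi(u)=\min\{e^{u^2/2},\cosh\zeta u\}-1$. We claim that
$$\int\chi\,d\pi_R\le e^\Delta-1.\tag{16}$$
From $\phi(t-u)=\phi(t)e^{tu-u^2/2}$ we get
$$M:=e^{\ell(0)}=1+\int(e^{u^2/2}-1)\,d\pi_R,\qquad e^{\ell(t)}\int e^{tu}d\pi=M+\int(e^{tu}-1)\,d(\pi-\pi_R).$$
If $M\le e^\Delta$, the first identity proves (16). Otherwise $e^{\ell(\pm\zeta)}\ge Me^{-\Delta}>1$. Insert this into the second identity, average over $t=\pm\zeta$, and divide by $Me^{-\Delta}$. The result is
$$1+\int(\cosh\zeta u-1)\,d\pi\le e^\Delta+\int(\cosh\zeta u-1)\,d(\pi-\pi_R),$$
which again proves (16). The claim is trivial when $\mu_R=0$.

By (15) and (16), for every $R\ge1$,
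$$\int_{|u|\le R}\chi\,d\pi\le e^{\varepsilon^{0.11}R}-1+2e^{-19R^2}.$$
Using this with $R=\rho+z^2$ gives
$$\int\chi e^{-|u|}d\pi=\int_0^\infty e^{-\rho}\int_{|u|\le\rho}\chi\,d\pi\,d\rho\le Cz^2\varepsilon^{0.11}.$$
For $v\ge0$ we have $e^v-1\ge ve^{v/2}$ and $\cosh v-1\ge v^2e^{v/2}/8$. Together with $u^2/4\ge(z+1)|u|-(z+1)^2$, these give
$$\chi(u)\ge\tfrac12e^{-(z+1)^2}u^2e^{(z+1)|u|}.$$
Therefore $\int u^2e^{z|u|}d\pi\le\varepsilon^{0.09}\le\eta^2$.

For $|t|\le z$, the posterior at $s=a+t$ is proportional to $e^{tu}\pi$. By Jensen's inequality,
$$(g(a+t)-a)^2\le\frac{\int u^2e^{tu}d\pi}{\int e^{tu}d\pi}\le\varepsilon^{0.09}e^{z\varepsilon^{0.045}}\le\eta^2.$$
Finally, if no center were within 10 of $a$, then $\pi_1=0$. Then (15) would contradict $\pi(|u|>1)\le\eta^2$. ∎

*Proof of Lemma 5.* If two record values are within $2z$ of each other, then (9) at their midpoint shows that they are within $2\eta$. So the record values fall into classes of diameter at most $2\eta$, separated by more than $2z>20$. Each class has a center $x_j$ within distance 10, and no center serves two classes. Thus there are $n\le N$ classes.

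For $\theta\ge0$, let $\theta^\circ$ be the largest maximizer on $[0,\theta]$ of the upper semicontinuous function $t\mapsto f(t)-\beta t$. It is a record, it is nondecreasing in $\theta$, and
$$0\le f(\theta)-f(\theta^\circ)\le\beta(\theta-\theta^\circ).\tag{17}$$
Assign $\theta$ to the class of $f(\theta^\circ)$, and treat $\theta<0$ by reflection. By monotonicity and one-sided continuity, the states assigned to a class form an interval $B$ of positive length. For $\theta\in B$, the record $\theta^\circ$ lies between the anchor $\tau$ and $\theta$. So for any value $a$ in the class, $|f(\theta)-a|\le2\eta+\beta|\theta-\tau|$ on $B$.

We have $\omega(x+v)\le\omega(2x)+\omega(2v)$. If $v$ satisfies (6), Lemma 1 ii) therefore gives $\mathbb E[\omega(f+v-a)\mid B]\le1$ for each $B$. Hence $f+v\in A_N$, and $U(f+v,\tilde g)\ge U_N$ for all $\tilde g$.

Suppose that $f(\theta)$ fails to minimize (3) on a set of positive probability. By continuity of $J$, a single rational action is then strictly better on a set of positive probability. Switching to it on a bounded subset of sufficiently small probability satisfies (6) and lowers $U(\cdot,g)$, which is impossible. So $f(\theta)$ minimizes (3) almost everywhere. By continuity, $f(\theta\pm)$ minimize it for every $\theta$.

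Let $V(\theta)$ be the minimum of (3). The function $\sqrt{V/\kappa}$ is an infimum of 1-Lipschitz functions, so it is 1-Lipschitz. Since $\mathbb EV\le\kappa\sigma^2$, we obtain
$$|f(\theta)-\theta|\le\sqrt{V(\theta)/\kappa}\le|\theta|+2\sigma,\tag{18}$$
which gives (10). ∎

*Proof of Lemma 6.* The leader's first-order condition is
$$\Theta(f(\theta\pm))=\theta,\qquad \Theta(x)=x+\frac{J'(x)}{2\kappa}.\tag{19}$$
In particular, $f$ is strictly increasing. With $Y=x-g(x+Z)$, differentiating the Gaussian kernel twice gives
$$J''(x)=2+\mathbb E\big[4ZY+(Z^2-1)Y^2\big].\tag{20}$$
Write $x=a+d$ and $G=g(x+Z)-a$, so that $Y=d-G$. Then
$$J''(x)-2=\mathbb E\big[(Z^2-1)(G^2-2dG)-4ZG\big].$$
For $|Z|\ge2$, minimizing over $G$ shows that the integrand is at least $-C(1+d^2)Z^2$. So if $|G|\le\eta_1\le1$ whenever $|Z|\le\zeta_1$, where $\zeta_1\ge2$, then
$$J''(a+d)\ge2-C(1+|d|)\eta_1-C(1+d^2)\zeta_1e^{-\zeta_1^2/2}.\tag{21}$$
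For a record value $a$ and $|d|\le z/2$, (9) allows $\zeta_1=z/2$ and $\eta_1=\eta$. Hence $J''\ge2-\varepsilon^c$ and $\Theta'\ge1/(2\kappa)$ on $[a-z/2,a+z/2]$.

Let $\theta_0>0$ be a record with value $a$. If $f(\theta)\ge a-z/2$ for some $\theta\in[0,\theta_0)$, then (19) gives $a-f(\theta)\le2\kappa(\theta_0-\theta)<\beta(\theta_0-\theta)$. This contradicts the record property. So $f$ jumps by at least $z/2$ at $\theta_0$, and $\theta_0$ starts a new class.

At the origin, the local injectivity of $\Theta$ shows that $f(0-)$ and $f(0+)$ are either equal or more than $z/2$ apart. This identifies the breakpoints. It also shows that $\theta^\circ=\tau$ on each segment, so (17) becomes (11). ∎

*Proof of Lemma 7.* Put $a=(2-2\gamma)T$. Let the follower play $a$ when $s>a-\gamma T$, and $g(s)$ otherwise. We bound the change in cost.

A state $\theta\le T$ has an action $x\le\gamma T$. Its cost rises by at most
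$$(a-x)^2\,\bar\Phi(a-\gamma T-x)\le4T^2e^{-(2-4\gamma)^2T^2/2}.$$
A state $\theta>T$ now has estimation error at most $CT^2e^{-\gamma^2T^2/2}$, by Lemma 1 iii). For $T<\theta\le2T$, the control cost falls by at least $\kappa[(1-\gamma)^2-(1-2\gamma)^2]T^2\ge\gamma\kappa T^2$. For $\theta>2T$, it rises by at most $\kappa\theta^2$.

We have $\mathbb P(\theta>T)\ge cT^{-1}e^{-T^2/2\sigma_0^2}$ and $(2-4\gamma)\sigma_0>1$. The total change, divided by $\kappa T^2\,\mathbb P(\theta>T)$, is therefore at most
$$-\gamma+Ce^{-3T^2/2\sigma^2}+C\kappa^{-1}e^{-cT^2}.$$
This is negative if the constant in the hypothesis on $T$ is large enough.

By (11) on the last segment, the hypotheses hold for all large $T$. By Lemma 1 ii), the modified strategy lies in $A_{n+1}$. Hence $U_{n+1}<U_N$, which forces $n=N$.

Now consider a segment whose positive part runs from $\tau\ge0$ to $b<\infty$. Take $T=C_1(\tau+\sigma\sqrt{\ln(1/\varepsilon)})$ with $C_1$ a large constant. This meets the lower bound on $T$. If $b>2T$, then (10) and (11) give $f(2T)\le2\tau+2\sigma+2\beta T\le\gamma T$. The modification removes at least one whole segment and adds one atom, so it stays in $A_N$. This contradicts minimality. Thus $b\le2T<(\sigma+\tau)/\varepsilon$. ∎

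*Proof of Lemma 8.* Let $B$ be a segment whose positive part runs from $\tau\ge0$ to $b\le\infty$. Put
$$a=f(\tau),\qquad u=f(\theta)-a,\qquad D=\min\{b-\tau,\ (\sigma+\tau)/\varepsilon\}.$$
We first show that
$$J''\ge2-\varepsilon^c\quad\text{on }[a,a+\beta D].\tag{22}$$
By Lemma 6, it suffices to consider $a+d$ with $z/2<d\le\beta D$. For $d/2\le t\le3d/2$, we estimate
$$g(a+t)-a=\frac{\mathbb E[ue^{tu-u^2/2}]}{\mathbb E[e^{tu-u^2/2}]}.$$

Put $\alpha=\beta\sigma^2/(\sigma+\tau)$, so that $\alpha d\le\varepsilon^{1/2}$. By (11) and Lemma 1 i), $\mathbb P(|u|>\alpha v\mid B)\le e^{1/2-v}$ for $v\ge0$. Jensen's inequality on $B$ shows that the denominator is at least $\mathbb P(B)/2$. The segment $B$ contributes at most $C\alpha\,\mathbb P(B)$ in absolute value to the numerator.

Outside $B$ we have $|u|>1$, by Lemma 6. Let $S=\mathbb Ee^{-u^2/2}$. Since $\pi(|u|>1)\le\eta^2$, we have $S\le2\mathbb P(B)$. To the left of $B$, $|u|e^{tu}\le1/t$. So these states contribute at most $S\eta^2/t\le2\mathbb P(B)\eta^2/t$.

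To the right of $B$, $ue^{tu-u^2/2}\le e^{(t+1)^2/2}$. Also $(b-\tau)/\sigma\ge\varepsilon^{-3/4}d$, so Lemma 1 i) gives $\mathbb P(\theta\ge b)\le2\mathbb P(B)e^{-\varepsilon^{-3/2}d^2/2}$. These states contribute at most $\mathbb P(B)\eta^2/d$.

Altogether, $|g(a+t)-a|\le C\eta^2/d$. Now (21) with $\zeta_1=d/2$ proves (22).

By (11), $f$ maps $(\tau,\tau+D)$ into $[a,a+\beta D]$. There $\Theta$ is analytic and $\Theta'\ge1/((1+\varepsilon^c)r)$. By (19), $f$ is analytic on $(\tau,\tau+D)$ with $0<f'\le(1+\varepsilon^c)r$. By Lemma 7, this covers all bounded segments.

It remains to prove the growth bound when $b=\infty$. Let $\theta>\tau$ and $d=f(\theta)-a$. If $d\le\beta D$, the bound follows from (19) and (22). So assume $d>\beta D=\varepsilon^{-1/4}d_1$, where $d_1=1+\tau/\sigma$.

Since $\mathbb P(B)\ge\bar\Phi(\tau/\sigma)$, Lemma 1 iii) gives $|y-g(y)|\le C(d_1+|y-a|)$. Hence $J(a+d_1)\le Cd_1^2$. Using $J(a)\ge0$ and the convexity in (22),
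$$J(a)+J'(a)d\le\frac d{d_1}J(a+d_1)\le C\varepsilon^{1/4}d^2.\tag{23}$$

The function $\Gamma(t)=\ln\int e^{tu}d\pi$ is convex, with $\Gamma'(t)=g(a+t)-a$. For $t\ge0$, Lemma 4 gives $\Gamma(t)\ge-\eta t$. Also $\Gamma(2t)\le C+C\varepsilon^{3/2}t^2$, by (11), Lemma 1 i) and $S\ge\mathbb P(B)/2$. So for $t\ge\varepsilon^{-1/4}$,
$$g(a+t)-a\le\frac{\Gamma(2t)-\Gamma(t)}t\le\frac t{100}.$$
Since $g$ is nondecreasing, $J(a+d)\ge\Phi(3)\,(d-(d+3)/100)^2\ge0.9d^2$.

The state $\theta$ weakly prefers $a+d$ to $a$, and $J'(a)=2\kappa(\tau-a)$. With (23), this gives
$$0.8d^2\le J(a+d)-J(a)-J'(a)d\le2\kappa(\theta-\tau)d.$$
Therefore $d\le2.5\kappa(\theta-\tau)\le3r(\theta-\tau)$. ∎

*Proof of Lemma 9.* Fix a state $\theta_0$ as in Property 3, with its value of $\Lambda$. Put $a=f(\theta_0)$ and $R=6\Lambda$. Let $I$ be the union of $[\theta_0-1,\theta_0+1]$ and all segments on which $|f-a|\le R$ somewhere. This is an interval, and
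$$\mathbb P(I)\ge c\sigma^{-1}e^{-\theta_0^2/2\sigma^2}\ge ce^{-\Lambda^2}.$$

Let the leader play $a$ on $I$, and let the follower play $a$ when $|s-a|\le R/2$. The segment containing $\theta_0$ lies in $I$. Any segment not contained in $I$ loses at most an end piece of length one, so what remains of it satisfies Lemma 1 ii). The new strategy is therefore in $A_N$.

Since $a$ is optimal at $\theta_0$,
$$\kappa(\theta-a)^2+J(a)-V(\theta)\le2\kappa(\theta-\theta_0)(f(\theta)-a).$$
For $|\theta-\theta_0|\le1$, the right side is at most $C\varepsilon\Lambda$, by (10). On the segments included in $I$, monotonicity and (11) give $|f(\theta)-a|\le R+2\beta(|\theta|+|\theta_0|)$. Also $\mathbb E[\theta^2\mid I]\le C\sigma^2\Lambda^2$, by Lemma 1 i). So the conditional mean of the right side on $I$ is at most $C\varepsilon\Lambda^2$.

Put $Y=a-g(a+Z)$. The follower's change saves $\mathbb E[Y^2;|Z|\le R/2]$ in each state of $I$. It costs each other state at most
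$$\sup_{v\ge R}v^2\,\bar\Phi(v-R/2)\le R^2e^{-R^2/8}.$$
The total cost cannot fall, so
$$\mathbb E[Y^2;|Z|\le3\Lambda]\le C\varepsilon\Lambda^2+C\Lambda^2e^{-3.5\Lambda^2}\le C\varepsilon\Lambda^2.$$

For $|Z|>3\Lambda$, we use $|Y|\le C(\sigma\Lambda+|Z|)$, which follows from Lemma 1 iii) and (10). Since $\sigma\le1/\kappa$ and $e^{-\Lambda^2}\le\kappa$, this range contributes at most $C\varepsilon\Lambda^4$ to (20). Hence
$$|J''(a)-2|\le C(\sqrt\varepsilon\,\Lambda+\varepsilon\Lambda^4)\le C\sqrt\varepsilon\,\Lambda^2.$$
As $|\theta_0|\le\sigma\varepsilon^{-1/4}$, the proof of Lemma 8 applies at $\theta_0$. It gives $J''(a)\ge1$ and $f'(\theta_0)=\kappa/(\kappa+J''(a)/2)$. Thus $|f'(\theta_0)/r-1|\le|J''(a)-2|$. ∎

*Proof of Theorem 1.* Minimizers exist by Lemma 2 and are equilibria by Lemma 5. Property 1 follows from (19) and Lemmas 6 and 7. Properties 2 and 3 are Lemmas 8 and 9. ∎

*Proof of Theorem 2.* Part i) is in Lemma 5. The improving modifications of Lemma 7 tend to zero in every $L^q$, $q<\infty$, as $T\to\infty$. This proves part iii). Lemma 7 also gives $U_N>U_{N+1}\ge U^*$.

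For the upper bound in (7), put $T=(N-1)z/8-\sigma$. If $T\le0$, the bound follows from $U_N\le\kappa\sigma^2$. Otherwise take any $M>N$. By (10) and Lemma 6, $f_M$ has at most $8(T+\sigma)/z=N-1$ breakpoints in $(-T,T)$.

Extend the restriction of $f_M$ to $(-T,T)$ by its one-sided limits at $\pm T$. The two extended segments keep their anchors and still satisfy (11), so the new strategy lies in $A_N$. Keep the follower's response to $f_M$. By (18) at $\pm T$ and the triangle inequality, a state with $|\theta|\ge T$ pays at most $\kappa(|\theta|+2\sigma)^2$. Therefore
$$U_N-U_M\le\kappa\,\mathbb E\big[(|\theta|+2\sigma)^2;|\theta|\ge T\big]\le C\kappa\sigma^2e^{-T^2/4\sigma^2}\le C\kappa\sigma^2\varepsilon^{\,c(N-1)^2/\sigma^2}.$$
Let $M\to\infty$ and use Lemma 2. ∎

*Proof of Proposition 1.* A best response of the leader is nondecreasing, so $\lambda\ge0$. Put $\rho_0=1/(1+\lambda^2\sigma^2)$ and
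$$v(y)=1-\frac{g(y)}y=-\frac{(\ln p)'(y)}y\qquad(y>0).$$
Since $p$ is integrable, $v(y)>0$ for arbitrarily large $y$.

We claim that $\liminf_{y\to\infty}v(y)\le\rho_0$. For $\lambda=0$, this follows from the monotonicity of $g$. For $\lambda>0$, choose $\theta_i\to\infty$ with $f(\theta_i)/\theta_i\to\lambda$, and put $y_i=\lambda\theta_i/(1-\rho_0)$. Then
$$\mathbb P(s>y_i)\ge\bar\Phi(\theta_i/\sigma)\,\bar\Phi(y_i-f(\theta_i))=e^{-(\rho_0+o(1))y_i^2/2}.$$
If the lower limit of $v$ exceeded $\rho_0$, then $p$ would decay faster than this allows.

Fix $\rho>\rho'>\rho_0$. Since $g'\ge0$, we have $dv/d\ln y\le1-v$. Either $|v|\le\rho$ for all large $y$, or $v$ crosses one of the bands $[\rho',\rho]$ and $[-\rho,0]$ upward at arbitrarily large $y$. Each crossing has length at least $(\rho-\rho')/(1+\rho)$ in the variable $\ln y$. In either case, $|v|\le\rho$ on arbitrarily distant intervals whose endpoints have a fixed ratio greater than one. Since $g$ grows at most linearly, their midpoints $x_i\to\infty$ satisfy $J(x_i)\le(\rho^2+o(1))x_i^2$.

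The function $W(\theta)=\max_x\{2\kappa\theta x-\kappa x^2-J(x)\}$ is convex, with subgradient $2\kappa f(\theta)$. So $W(\theta)\le(\kappa\lambda+o(1))\theta^2$ as $\theta\to\infty$. Testing $x=x_i$ at $\theta=(\kappa+\rho^2)x_i/\kappa$ gives
$$W(\theta)\ge\Big(\frac{\kappa^2}{\kappa+\rho^2}-o(1)\Big)\theta^2.$$
Hence $\kappa(1-\lambda)\le\lambda\rho^2$. Letting $\rho\downarrow\rho_0$, we conclude that
$$\kappa\sigma(1-\lambda)\le\frac{\lambda\sigma}{(1+\lambda^2\sigma^2)^2}\le\frac{3\sqrt3}{16}.\qquad∎$$
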